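\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{float,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\title{Horizon-free robust learning of Markov chains\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain is usually learned from sample trajectories by counting transitions. When the trajectories are long, a vanishing fraction of corrupted ones can ruin this estimate. The known polynomial-time remedies either assume that no state or transition is rare, or lose factors that grow with the size of the model. We remove both restrictions. For arbitrary time-inhomogeneous chains, we give a polynomial-time algorithm that returns a Markov chain whose squared Hellinger distance to the data distribution is within a universal constant of the best possible, up to an arbitrarily small additive term. If an adversary replaces an $\varepsilon$ fraction of the trajectories, the additional error is $O(\varepsilon)$, which is optimal. A second stage attains total variation error $O(\varepsilon\log^4(1/\varepsilon))$. Neither bound depends on the horizon, the number of states or the transition probabilities. The algorithm is a spectral filter combined with a test of a maximal inequality, and we analyze it as a descent method for a censored likelihood divergence. As consequences, we obtain the same error bounds for all graphical models over a fixed alphabet on a known graph of bounded treewidth, at any temperature, and a horizon-free guarantee for tabular imitation learning from corrupted demonstrations.
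\end{abstract}

\section{Introduction}\label{intro}

Markov chains are the basic model of sequential data. They include $n$-gram language models, one-dimensional Ising and Potts models, and the trajectories of a Markov policy in a tabular decision process. Given independent trajectories of length $H$, the maximum likelihood estimator (MLE) simply records the observed transition frequencies. It is, however, very sensitive to contamination. Suppose that the chain consists of $H$ fair coin tosses, and that an $\varepsilon$ fraction of the sample is replaced by the all-heads sequence. Every fitted transition is then biased by about $\varepsilon$. When $\varepsilon^2H$ is large, the fitted chain is nearly singular to the true one, however large the sample is.

This dependence on $H$ is not statistically necessary. Minimum distance estimators \citep{yatracos} and $\rho$-estimators \citep{bbs} come within a constant factor of the best model in total variation and Hellinger distance, respectively. No efficient way of computing them is known for Markov chains. Efficient robust estimation in high dimensions began with \citet{dkklms} and \citet{lrv}. For binary product distributions, the former obtained total variation error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$, which \citet{adkl} recently improved to $O(\varepsilon\log(1/\varepsilon))$. For binary Bayesian networks with a known graph, \citet{cdks} and \citet{chenglin} obtained error $\varepsilon\sqrt{\log(1/\varepsilon)}$ multiplied by inverse powers of two quantities: the smallest probability of a parental configuration, and the smallest conditional probability. \citet{dkss} treated Ising models under Dobrushin's condition. For sequence models, \citet{rohatgi} asked which approximation ratios in squared Hellinger distance can be reached efficiently. They showed that next-token prediction methods must lose a factor $\Omega(H)$ in general. They also showed that, under a cryptographic assumption, no efficient method attains a constant ratio for autoregressive linear models.

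These results leave the tabular case open. A chain with $m$ states always has states of probability at most $1/m$, and its transitions may be arbitrarily rare or deterministic. To our knowledge, no polynomial-time algorithm was known whose error tends to zero with $\varepsilon$ uniformly over all Markov chains.

In this article we give such an algorithm, which we call the ChainFilter. Its first stage attains a constant approximation ratio in squared Hellinger distance, and error $O(\varepsilon)$ under adversarial corruption, without knowing $\varepsilon$. Its second stage attains total variation error $O(\varepsilon\log^4(1/\varepsilon))$. Both stages return a Markov chain. Since the bounds do not depend on the number of states, we may enlarge the state space freely, and this extends them to graphical models of bounded treewidth.

We build on the spectral filter of \citet{dkklms}, which removes points with a large projection on a direction of excess variance. Two difficulties arise for general chains. First, a few outliers can distort many rarely visited states, so the points with large projections may be the clean ones. We handle this by also testing a maximal inequality that goes back to \citet{rota}. Second, deleting clean trajectories damages the Markov property of those that remain, which could trigger further deletions. We rule out such a cascade by showing that each filtering step decreases a divergence from the data to the set of Markov chains. This divergence is a disparity in the sense of \citet{lindsay}, built from a censored likelihood ratio as in \citet{huber}. It is used only in the analysis. Our second stage uses a convex relaxation of a family of tests, as \citet{adkl} do for product distributions.

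Section \ref{setup} states the main result, describes the first stage and collects three structural lemmas. Section \ref{dynamics} studies the descent property. Sections \ref{global} and \ref{local} give the Hellinger and total variation guarantees at the population level. Section \ref{finite} transfers them to corrupted samples and presents the applications, and Section \ref{conclusion} concludes. The classical results that we use are listed in Appendix \ref{bg}, and all proofs are in Appendix \ref{pf}.

\section{The ChainFilter: Robust learning of Markov chains}\label{setup}

\subsection{Model setup and notation}

A trajectory is a sequence $x=(x_1,\ldots,x_H)\in\{1,\ldots,m\}^H$, to which we attach a fixed initial symbol $x_0$. For $0\le t<H$, it visits the \emph{node} $v=(t,x_t)$ and uses the \emph{edge} $e=(v,x_{t+1})$. We then write $v\in x$ and $e\in x$, and denote the indicators of these events by $\one_v$ and $\one_e$. There are at most $d=Hm^2$ edges.

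For a finite nonnegative measure $\mu$ on trajectories, put $\mu[F]=\sum_x\mu(x)F(x)$ and $|\mu|=\mu[1]$. We abbreviate $\mu(v)=\mu[\one_v]$ and $\mu(e)=\mu[\one_e]$, and call nodes and edges of positive mass \emph{live}. We use
\[
h^2(\mu,\nu)=\sum_x\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2,\qquad \TV(\mu,\nu)=\tfrac12\|\mu-\nu\|_1 .
\]
Recall that $h$ is a metric and that $h^2(\mu,\nu)\le\|\mu-\nu\|_1$. The symbol $\lesssim$ hides universal constants only.

A \emph{Markov chain} is a law of the form $P(x)=\prod_{e\in x}\theta^P(e)$, where $\theta^P(v,\cdot)$ is a probability vector for each node $v$. The set of all Markov chains is denoted by $\mathcal P$. A \emph{Markov measure} is a nonnegative multiple of a Markov chain. The \emph{Markov projection} $\mu^M$ of a measure $\mu$ has mass $|\mu|$ and transition probabilities $\mu(v,a)/\mu(v)$ at live nodes. By induction on $t$, it gives every edge the same mass as $\mu$ does.

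For a function $f$ on edges, let $S_f(x)=\sum_{e\in x}f(e)$. We say that $f$ is \emph{$\mu$-centered} if it vanishes off the live edges and $\sum_a\mu(v,a)f(v,a)=0$ for every $v$. Put $\langle f,f'\rangle_\mu=\sum_e\mu(e)f(e)f'(e)$, with norm $\|f\|_\mu$. If $\nu$ is a Markov measure and $f,f'$ are $\nu$-centered, then $S_f$ and $S_{f'}$ are sums of martingale differences, so
\begin{equation}\label{iso}
\nu[S_fS_{f'}]=\langle f,f'\rangle_\nu .
\end{equation}
For a function $y$ on nodes, we write $(yf)(v,a)=y_vf(v,a)$ and $y^*(x)=\max_{v\in x}|y_v|$. Multiplication by $y$ preserves centering. Finally, $E_\mu[F\mid v]=\mu[F\one_v]/\mu(v)$, and similarly for edges.

\subsection{The main result}

An \emph{$\varepsilon$-corrupted sample} from a law $Q$ is obtained by drawing $n$ independent trajectories from $Q$, after which an adversary inspects them and replaces at most $\varepsilon n$. The law $Q$ need not be Markov.

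\begin{theorem}\label{main}
There is a universal constant $C$ such that the following holds for all $Q$ and all $\eta,\delta\in(0,1)$. Given an $\varepsilon$-corrupted sample from $Q$ of size $n\ge\mathrm{poly}(H,m,1/\eta)\log(2/\delta)$, the ChainFilter runs in time $\mathrm{poly}(n)$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] Its first stage, which is given only the sample and $\eta$, returns $\widehat P\in\mathcal P$ with
\[
h^2(\widehat P,Q)\le C\Big(\min_{P\in\mathcal P}h^2(P,Q)+\varepsilon+\eta\Big).
\]
\item[(b)] Its second stage, given also a number $\alpha$ with $\min_{P\in\mathcal P}\TV(P,Q)+\varepsilon+\eta\le\alpha\le1/2$, returns $\widetilde P\in\mathcal P$ with
\[
\TV(\widetilde P,Q)\le C\alpha\log^4(1/\alpha).
\]
\end{enumerate}
\end{theorem}

As is usual for spectral filters, we count real arithmetic operations and treat symmetric eigenvalue problems as exactly solvable in polynomial time.

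\begin{remark}
An error of order $\varepsilon$ is unavoidable in both parts. Already for $H=1$, the adversary can make a Bernoulli$(\varepsilon/2)$ sample identical to a Bernoulli$(0)$ sample. Some logarithmic factor in (b) is also to be expected. \citet{dks} showed that efficient statistical query algorithms cannot reach error $o(\varepsilon\sqrt{\log(1/\varepsilon)})$ even for binary product distributions.\qed
\end{remark}

\subsection{Filtering with a maximal operator}

We describe the algorithm for an arbitrary input law $Q$. On data it is run on the empirical law. It maintains a measure $\mu\le Q$ and uses the absolute constants
\[
\rho_0=16\,\ee^{48},\qquad \kappa=(20\rho_0)^{-2},\qquad K=9/\kappa,\qquad \lambda_0=1500\,\ee^K .
\]

\begin{algorithm}[H]
\caption{The ChainFilter, first stage}\label{alg1}
Set $\mu=Q$ and $\gamma=\eta/d$, and repeat the following round. If $\mu$ becomes zero, return any chain.
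\begin{enumerate}
\item If some edge has $0<\mu(e)<\gamma$, set $\mu\leftarrow(1-\one_e)\mu$ and start a new round.
\item Compute $\lambda=\max\{\mu[S_f^2]: f\ \text{is $\mu$-centered},\ \|f\|_\mu\le1\}$. If $\lambda\le\lambda_0$, return $\widehat P=\mu^M/|\mu|$.
\item Let $f$ be a maximizer. Put $Y=S_f$ and $\sigma_v^2=\sum_a\mu(v,a)f(v,a)^2/\mu(v)$. Let $v(x)$ be the first node of $x$ that maximizes $E_\mu[\,|Y|\mid v]$. Define a linear operator on $L^2(\mu)$ by
\[
(TF)(x)=\mu[F\one_v]/\mu(v)\quad\text{evaluated at } v=v(x).
\]
Compute its norm $\rho$, and unit vectors $U,W$ with $TU=\rho W$ and $T^*W=\rho U$.
\item Define the score
\[
s(x)=\begin{cases}
U(x)^2+W(x)^2, & \rho>\rho_0,\\[2pt]
\dfrac{Y(x)^2}{\lambda}+\dfrac{(T|Y|)(x)^2}{\rho_0^2\lambda}+\displaystyle\sum_{v\in x}\sigma_v^2, & \rho\le\rho_0,
\end{cases}
\]
and set $\mu\leftarrow\big(1-\gamma s/(3H^2)\big)\mu$.
\end{enumerate}
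\end{algorithm}

By \eqref{iso}, a Markov measure has $\lambda\le1$. By Lemma \ref{maximal} below, it also has $\rho\le4$. The usual spectral filter would use only the score $Y^2/\lambda$. The other terms charge the trajectories that pass through the nodes responsible for large values of $Y$. We call a round that reaches Step 4 a \emph{filtering round}.

\subsection{Population-level identifiability}

The following lemmas hold for all chains, with no condition on mixing or on the sizes of probabilities. The first is a form of the inequality of \citet{rota}; see \citet{bpp} for related bounds on hitting probabilities.

\begin{lemma}\label{maximal}
Let $\nu$ be a Markov measure and let $y_v=E_\nu[F\mid v]$. Then $\nu[(y^*)^2]\le16\,\nu[F^2]$.
\end{lemma}

Squared Hellinger distance is known to be subadditive over the steps of a chain \citep{jayram,dp}. The next lemma gives a two-sided version, in which a set of nodes may be discarded at the price of its hitting probability. It also shows that the likelihood ratio is additive up to a small error in $L^1$.

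\begin{lemma}\label{localglobal}
Let $P,R\in\mathcal P$. Put $Z=P/R$ on the support of $R$, and $h_v^2=h^2(\theta^P(v,\cdot),\theta^R(v,\cdot))$. For a set $\mathcal B$ of nodes, define
\[
c(\mathcal B)=R(x\text{ visits }\mathcal B)+\sum_{v\notin\mathcal B}R(v)h_v^2 .
\]
\begin{enumerate}
\item[(a)] Some $\mathcal B$ satisfies $c(\mathcal B)\le66\,h^2(P,R)$.
\item[(b)] For any $\mathcal B$, let $f(e)=\sqrt{\theta^P(e)/\theta^R(e)}-1+h_v^2/2$ on the $R$-live edges $e=(v,a)$ with $v\notin\mathcal B$, and let $f=0$ elsewhere. Then $f$ is $R$-centered, and
\[
\|f\|_R^2\le c(\mathcal B),\qquad h^2(P,R)\le16\,c(\mathcal B),\qquad \|Z-1-2S_f\|_{L^1(R)}\le32\,c(\mathcal B).
\]
\end{enumerate}
\end{lemma}

A Markov measure is determined by its edge masses. We need the following stable version of this fact.

\begin{lemma}\label{stability}
Let $\nu$ and $\nu'$ be Markov measures. Suppose that some function $\Lambda$ satisfies $\nu'(e)=\nu[(1-\Lambda)\one_e]$ for every edge $e$. Then $h^2(\nu',\nu)\lesssim\nu[\Lambda^2]$.
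\end{lemma}

\section{Optimization dynamics of the ChainFilter}\label{dynamics}

Filters are usually analyzed through a fixed partition of the data into clean points and outliers. Here we let the partition change from round to round. For finite measures, put $\KL(g\|\nu)=\sum_x\big(g(x)\log\frac{g(x)}{\nu(x)}-g(x)+\nu(x)\big)$. Define
\begin{equation}\label{potential}
\Phi(\mu)=\min_{g,\nu}\Big\{\KL(g\|\nu)+K\,|(\mu-g)_+|+(\log2)\,|(g-\mu)_+|\Big\},
\end{equation}
where $g$ ranges over all nonnegative measures and $\nu$ over Markov measures. Given a minimizer, we call $B=(\mu-g)_+$ the \emph{excess} and $D=(g-\mu)_+$ the \emph{deficit}. We also put $\mathcal O_k=\{x:\mu(x)>\ee^k\nu(x)\}$.

\begin{lemma}\label{potlemma}
The minimum in \eqref{potential} is attained, and the following hold.
\begin{enumerate}
\item[(a)] $B\le\mu\one_{\mathcal O_K}$ and $D\le\nu/2$. Every edge satisfies $\mu(e)=\nu(e)+B(e)-D(e)\ge\nu(e)/2$, and so does every node.
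\item[(b)] $|B|+|D|+h^2(\mu,\nu)\lesssim\Phi(\mu)$. Also, $\Phi(Q)\le(9+4K)\,h^2(P,Q)$ for every $P\in\mathcal P$.
\item[(c)] For any function $0\le\varphi\le1$ and any $0\le k\le K$,
\[
\Phi((1-\varphi)\mu)\le\Phi(\mu)+2\mu[\varphi]-k\,\mu[\varphi\one_{\mathcal O_k}].
\]
\end{enumerate}
\end{lemma}

Part (a) says that no edge is badly depleted relative to the current $\nu$, whatever has been deleted before. Part (c) says that a deletion makes progress as soon as a fraction $3/k$ of it falls on $\mathcal O_k$. The main step of our analysis is to show that both scores have this property.

\begin{theorem}[Descent]\label{descent}
In every filtering round, the function $\varphi=\gamma s/(3H^2)$ satisfies $0\le\varphi\le1$ and $\mu[\varphi]\ge\gamma/(3H^2)$. Moreover,
\[
\Phi((1-\varphi)\mu)\le\Phi(\mu)-\mu[\varphi].
\]
In particular, Algorithm \ref{alg1} stops after at most $d+3H^2/\gamma+1$ rounds.
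\end{theorem}

\section{Global robustness guarantees: Hellinger distance}\label{global}

Theorem \ref{descent} bounds the mass that is removed. Lemma \ref{stability} shows that the stopping rule certifies the Markov projection. Together they give the population form of Theorem \ref{main}(a).

\begin{theorem}\label{hellinger}
Let $Q$ be any law, and put $\omega=\min_{P\in\mathcal P}h^2(P,Q)+\eta$. The final measure $\mu$ and the output $\widehat P$ of Algorithm \ref{alg1} satisfy
\[
1-|\mu|\lesssim\omega,\qquad h^2(\widehat P,\mu)\lesssim\omega,\qquad h^2(\widehat P,Q)\lesssim\omega .
\]
\end{theorem}

If $Q$ is within total variation distance $\alpha\ge\eta$ of a chain $P$, this already gives $\TV(\widehat P,P)\lesssim\sqrt\alpha$. The next section improves the exponent.

\section{Local robustness guarantees: Total variation distance}\label{local}

Let $\mu_1$ be the final measure of Algorithm \ref{alg1}, and put $R=\widehat P$. By Lemma \ref{localglobal}, the ratio $P/R$ equals one plus an additive function, up to an $L^1$ error of order $\alpha$. It remains to estimate this function. In this section, ``centered'' and $\|\cdot\|_q$ refer to $R$. Put
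\[
p=\lceil\log(1/\alpha)\rceil+2,\qquad L=4p^4 .
\]
Let $\mathcal M$ be the set of positive semidefinite matrices $A$, indexed by live edges, whose columns are centered and which satisfy $\|\sum_{e\in x}A_{ee}\|_p\le p^2$. Write $\tau_A(x)=\sum_{e,e'\in x}A_{ee'}$. The next lemma shows that these tests have light tails, and that they can detect any additive function in $L^1$.

\begin{lemma}\label{tests}
\begin{enumerate}
\item[(a)] Every $A\in\mathcal M$ satisfies $\|\tau_A\|_p\le L$ and $0\le\tau_A\le H^2p^2/\gamma$.
\item[(b)] For every centered $u$, there is a centered $f$ with $ff^\top\in\mathcal M$ and $R[S_uS_f]=\frac12\|S_u\|_1$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[H]
\caption{The ChainFilter, second stage}\label{alg2}
If $\mu_1=0$, return $\widehat P$. Otherwise set $\mu=\mu_1$.
\begin{enumerate}
\item On live edges $e=(v,a)$, put $u(e)=\big(\mu(e)-\mu(v)\theta^R(e)\big)/R(e)$.
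\item Find $A\in\mathcal M$ that maximizes $\Delta(A)=\mu[\tau_A]-R[(1+S_u)\tau_A]$ up to an additive error $\alpha$.
\item Put $s=\tau_A\one\{\tau_A>\ee L\}$. If $\mu[s]>4\alpha L$, set $\mu\leftarrow\big(1-\gamma s/(H^2p^2)\big)\mu$ and go to Step 1.
\item Return the chain $\widetilde P$ whose transition probabilities at each node are proportional to $\theta^R(e)(1+u(e)/2)^2$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{tv}
Algorithm \ref{alg2} stops after $\mathrm{poly}(H,m,1/\eta)$ rounds whenever $\eta\le\alpha\le1/2$. If in addition $\TV(P,Q)\le\alpha$ for some $P\in\mathcal P$, then $\TV(\widetilde P,P)\lesssim\alpha\log^4(1/\alpha)$.
\end{theorem}

\section{Finite samples and applications}\label{finite}

\subsection{From the population to corrupted samples}

The empirical law is typically almost singular to $Q$, so the preceding theorems say nothing useful about it directly. However, the algorithms see their input only through polynomially many expectations. We show that some law close to $Q$ gives exactly the same values. Related arguments appear in \citet{zjs} and \citet{blmt}.

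\begin{lemma}\label{transfer}
On an $\varepsilon$-corrupted sample of size $n\ge\mathrm{poly}(H,m,1/\eta)\log(2/\delta)$, both stages run in time $\mathrm{poly}(n)$. With probability at least $1-\delta$, there is a law $Q'$ with $\TV(Q',Q)\le\varepsilon+\eta$ on which they return the same outputs as on the sample.
\end{lemma}

Theorem \ref{main} follows by applying Theorems \ref{hellinger} and \ref{tv} to $Q'$, and then using the triangle inequality together with $h^2(Q',Q)\le2(\varepsilon+\eta)$.

\subsection{Graphical models of bounded treewidth}

Let $\mathcal G$ be a graph on $N$ vertices. Let $\mathcal P(\mathcal G)$ be the set of laws on $\{1,\ldots,q\}^N$ that are proportional to a product of nonnegative functions of its cliques. This class contains all Ising and Potts models on $\mathcal G$, with arbitrary couplings, fields and hard constraints. It also contains all Bayesian networks whose moral graph is $\mathcal G$.

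\begin{corollary}\label{treewidth}
Given a tree decomposition of $\mathcal G$ of width $w\ge1$, both error bounds of Theorem \ref{main} can be attained with $\mathcal P(\mathcal G)$ in place of $\mathcal P$, with the same constant $C$. The sample size and running time are $N^{O(w\log q)}\mathrm{poly}(1/\eta,\log(2/\delta))$. The output law can be sampled and evaluated within the same time bound, but it need not belong to $\mathcal P(\mathcal G)$.
\end{corollary}

\subsection{Imitation learning from corrupted demonstrations}

Consider a finite-horizon Markov decision process with finitely many states and actions, whose transition probabilities are unknown. Let $P^\pi$ be the law of the state-action trajectory under a Markov policy $\pi$.

\begin{corollary}\label{imitation}
Let $\varepsilon+\eta\le\alpha\le1/2$. From an $\varepsilon$-corrupted sample of polynomially many trajectories of a Markov policy $\pi$, one can compute in polynomial time a Markov policy $\widetilde\pi$ such that, with high probability,
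\[
\TV(P^{\widetilde\pi},P^{\pi})\lesssim\alpha\log^5(1/\alpha).
\]
The same bound holds for the difference of their expected returns, under every reward whose total along a trajectory lies in $[0,1]$.
\end{corollary}

\section{Concluding remarks}\label{conclusion}

We have shown that every Markov chain can be learned robustly in polynomial time, with an error that depends only on the level of corruption or misspecification. The Hellinger guarantee is optimal up to a constant, and the total variation guarantee is optimal up to logarithmic factors.

Our constants are extremely large, and we have not optimized the polynomial sample size. The results therefore settle what is possible in polynomial time but do not yet give a practical procedure. The right power of the logarithm remains open; for binary product distributions, the bound of \citet{adkl} has a smaller power than ours. We also do not know whether Corollary \ref{treewidth} holds with an output in $\mathcal P(\mathcal G)$, or when the graph is unknown.

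\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\bigskip
\begin{center}{\Large Supplementary Appendices}\end{center}

\section{Background on martingales and uniform convergence}\label{bg}

We use the following classical results. See \citet{garsia} for (F1) and (F2), \citet{burkholder} for (F3), and \citet{gj} for (F4).

\begin{enumerate}
\item[(F1)] Let $(\mathcal H_t)$ be an increasing or decreasing sequence of $\sigma$-fields. Doob's inequality gives $\|\max_t|E[F\mid\mathcal H_t]|\|_2\le2\|F\|_2$. Its dual form gives $\|\sum_tE[a_t\mid\mathcal H_t]\|_p\le p\|\sum_ta_t\|_p$ for $p\ge1$ and any random variables $a_t\ge0$.
\item[(F2)] If $a_t\ge0$ are adapted to a filtration $(\mathcal F_t)$ and $E[\sum_{j\ge t}a_j\mid\mathcal F_t]\le1$ for all $t$, then $E(\sum_ta_t)^p\le p!$ for every integer $p\ge1$.
\item[(F3)] Martingale differences $\xi_t$ with values in a Hilbert space satisfy $\|\sum_t\xi_t\|_q\le(q-1)\|(\sum_t|\xi_t|^2)^{1/2}\|_q$ for $q\ge2$. For $1<q\le2$ and constants $b_t\in[-1,1]$, they satisfy $\|\sum_tb_t\xi_t\|_q\le(q-1)^{-1}\|\sum_t\xi_t\|_q$.
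\item[(F4)] Suppose that a class of sets has $k$ real parameters, and that membership is decided by a fixed program using $\ell$ arithmetic operations and comparisons. Then its VC dimension is $O(k\ell)$.
\end{enumerate}

For a Markov chain $X$, let $\mathcal F_t=\sigma(X_0,\ldots,X_t)$ and $\mathcal H_t=\sigma(X_t,\ldots,X_H)$. If $M_t=E[F\mid\mathcal F_t]$, then the Markov property gives
\begin{equation}\label{backward}
E[F\mid X_t]=E[M_t\mid\mathcal H_t],\qquad
E[F\mid X_{t-1},X_t]-E[F\mid X_{t-1}]=E[M_t-M_{t-1}\mid\mathcal H_{t-1}].
\end{equation}
Finally, let $p$ be as in Section \ref{local}, and put $p'=p/(p-1)$. H\"older's inequality gives $\|\zeta\|_{p'}\le\|\zeta\|_1^{1-2/p}\|\zeta\|_2^{2/p}$. Since $\alpha^{-2/p}\le\ee^2$, it follows that
\begin{equation}\label{interp}
\|\zeta\|_2\lesssim1\quad\Longrightarrow\quad\|\zeta\|_{p'}\lesssim\|\zeta\|_1+\alpha .
\end{equation}

\section{Proofs}\label{pf}

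\subsection{Proof of Lemma \ref{maximal}}

By homogeneity, assume that $|\nu|=1$. Let $M^*=\max_t|M_t|$. By \eqref{backward}, $|E[F\mid X_t]|\le E[M^*\mid\mathcal H_t]$. Two applications of Doob's inequality give $\|y^*\|_2\le2\|M^*\|_2\le4\|F\|_2$.\qed

\subsection{Proof of Lemma \ref{localglobal}}

We use throughout that $\sum_a\sqrt{\theta^P(v,a)\theta^R(v,a)}=1-h_v^2/2$.

\medskip\noindent
Part (a). Let $Z_t$ be the likelihood ratio of the first $t$ steps. For a node $v$ at time $t$, put $b_v=R[\sqrt{Z_t}\one_v]$. Then
\[
R[\sqrt{Z_{t+1}}]=R[\sqrt{Z_t}]-\tfrac12\sum_{v\text{ at time }t}b_vh_v^2 .
\]
Summing over $t$ gives $\sum_vb_vh_v^2=2(1-R[\sqrt Z])=h^2(P,R)$.

Let $\mathcal B=\{v:b_v<R(v)/2\}$. The sum in $c(\mathcal B)$ is then at most $2h^2(P,R)$. Since $\sqrt{Z_t}$ is an $R$-supermartingale, $b_v\ge R[\sqrt Z\one_v]$. Hence $E_R[1-\sqrt Z\mid v]>1/2$ on $\mathcal B$. By Lemma \ref{maximal} and Markov's inequality, the probability of visiting $\mathcal B$ is at most $64R[(1-\sqrt Z)^2]\le64h^2(P,R)$.

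\medskip\noindent
Part (b). Write $c=c(\mathcal B)$. Put $\xi=\sqrt{\theta^P/\theta^R}-1$ on live edges leaving nodes outside $\mathcal B$, and $\xi=0$ elsewhere. At such a node, under $\theta^R(v,\cdot)$, the variable $\xi$ has mean $-h_v^2/2$ and second moment at most $h_v^2$. Thus $f$ is centered and $\|f\|_R^2\le\|\xi\|_R^2\le c$.

Let $\Omega$ be the event that $x$ visits $\mathcal B$ or uses an edge with $\xi<-1/2$. Then $R(\Omega)\le4c$. We have $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$. Therefore, outside $\Omega$,
\[
\sqrt Z\ge1+\log\sqrt Z\ge1+S_f-\tfrac12\sum_{v\in x,\ v\notin\mathcal B}h_v^2-\sum_{e\in x}\xi(e)^2 .
\]
On $\Omega$ we use $\sqrt Z\ge0$ and the Cauchy--Schwarz inequality. This gives
\[
R[(1+S_f-\sqrt Z)_+]\le c/2+c+4c+\sqrt{4c\cdot c}\le8c .
\]
Consequently $h^2(P,R)=2R[1+S_f-\sqrt Z]\le16c$. Since $Z\ge2\sqrt Z-1$, the positive part of $1+2S_f-Z$ has mean at most $16c$. This function has nonnegative mean, so its negative part also has mean at most $16c$.\qed

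\subsection{Proof of Lemma \ref{stability}}

Assume that $|\nu|=1$, and put $b^2=\nu[\Lambda^2]$. Summing the hypothesis over the edges at the root gives $|\nu'|=1-\nu[\Lambda]$. If $b>1/2$, then $h^2(\nu',\nu)\le2+b\lesssim b^2$. Otherwise $P=\nu'/|\nu'|$ is a chain, and $h(P,\nu')\le b$.

Put $k_v=E_\nu[\Lambda\mid v]$ and $k_e=E_\nu[\Lambda\mid e]$. By \eqref{backward} and Jensen's inequality,
\[
\sum_{e=(v,a)}\nu(e)(k_e-k_v)^2\le b^2 .
\]
Let $\mathcal B=\{v:|k_v|>1/2\}$. By Lemma \ref{maximal}, it is visited with $\nu$-probability at most $64b^2$. At a live node outside $\mathcal B$, we have $\theta^P(e)=\theta^\nu(e)(1-k_e)/(1-k_v)$. Bounding the squared Hellinger distance by the $\chi^2$ divergence gives $h_v^2\le4\sum_{e=(v,a)}\theta^\nu(e)(k_e-k_v)^2$. Hence $c(\mathcal B)\le68b^2$, and Lemma \ref{localglobal}(b) completes the proof.\qed

\subsection{Proof of Lemma \ref{potlemma}}

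The objective is lower semicontinuous and has bounded sublevel sets, and the Markov measures form a closed set. So a minimizer exists.

\medskip\noindent
Part (a). The logarithm of a Markov measure is a sum over edges plus a constant, and $g$ and $g^M$ have the same edge masses. It follows that $\KL(g\|\nu)=\KL(g\|g^M)+\KL(g^M\|\nu)$. Optimality in $\nu$ therefore forces $\nu=g^M$, so $g(e)=\nu(e)$ for every edge. For fixed $\nu$, the objective separates over $x$. Its minimizer $g(x)$ is the point of the interval $[\nu(x)/2,\ \ee^K\nu(x)]$ nearest to $\mu(x)$. This gives the bounds on $B$ and $D$. The remaining claims follow from $\mu=g+B-D$.

\medskip\noindent
Part (b). The first claim follows from $h^2(g,\nu)\le\KL(g\|\nu)$ and $h^2(\mu,g)\le|B|+|D|$. For the second, take $\nu=P$ and $g=\min(Q,4P)$. We have $r\log r-r+1\le(r-1)^2\le9(\sqrt r-1)^2$ for $0\le r\le4$. Also,
\begin{equation}\label{excess}
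(a-4b)_+\le4(\sqrt a-\sqrt b)^2\qquad\text{for all }a,b\ge0 .
\end{equation}
These two inequalities give the claim.

\medskip\noindent
Part (c). Keep $\nu$ fixed and minimize over $g$ only. The resulting upper bound on $\Phi$ is a sum over $x$. The derivative of the term at $x$ with respect to $\mu(x)$ is $\ell(x)$, defined as $\log(\mu(x)/\nu(x))$ clipped to $[-\log2,K]$, with $\ell(x)=K$ if $\nu(x)=0$. Clipping is $1$-Lipschitz. Hence multiplying $\mu(x)$ by $1-\varphi(x)$ decreases this term by at least
\[
\mu(x)\varphi(x)\int_0^1\big\{\ell(x)+\log(1-t\varphi(x))\big\}\,dt\ \ge\ \mu(x)\varphi(x)\,(\ell(x)-1).
\]
Finally, $\ell-1\ge k\one_{\mathcal O_k}-2$.\qed

\subsection{Proof of Theorem \ref{descent}}

We first prove an auxiliary inequality for node multipliers.

\begin{lemma}\label{multiplier}
Let $\chi$ be a measure, $f$ an edge function, and $a_v\ge0$. Suppose that $\chi[S_{zf}^2]\le\sum_va_vz_v^2$ for every node function $z$. Then every node function $y$ satisfies
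\[
\chi[\,|S_{yf}|\,]\le3\Big(\sum_va_v\Big)^{1/2}\chi[(y^*)^2]^{1/2}.
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $V_j=\{v:2^{j-1}<|y_v|\le2^j\}$, and let $y^{(j)}$ be the restriction of $y$ to $V_j$. The function $S_{y^{(j)}f}$ vanishes unless $y^*>2^{j-1}$. Hence
\[
\chi[\,|S_{y^{(j)}f}|\,]\le\chi(y^*>2^{j-1})^{1/2}\,2^j\Big(\sum_{v\in V_j}a_v\Big)^{1/2}.
\]
Sum over $j$, apply the Cauchy--Schwarz inequality, and use $\sum_j4^j\one\{y^*>2^{j-1}\}\le\frac{16}3(y^*)^2$.
\end{proof}

\noindent\emph{Size of the score.}
In a filtering round, all live edges and nodes have mass at least $\gamma$. Also $\|f\|_\mu=1$ and $\lambda\ge1$. Thus $|f|\le\gamma^{-1/2}$, and each of the three terms of the second score is at most $H^2/\gamma$. Their integrals against $\mu$ are $1$, at most $1$, and $1$.

For the first score, the Cauchy--Schwarz inequality gives $|W|\le|TU|\le\gamma^{-1/2}$. The formula
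\begin{equation}\label{adjoint}
(T^*W)(x)=\sum_{v\in x}\frac{\mu[W\one\{v(\cdot)=v\}]}{\mu(v)}
\end{equation}
similarly gives $|U|\le H\gamma^{-1/2}$. In both cases, therefore, $s\le3H^2/\gamma$ and $2\le\mu[s]\le3$. This proves the first two claims. Since Step 1 deletes each edge at most once, it also bounds the number of rounds.

By Lemma \ref{potlemma}(c), it remains to find $k\le K$ such that
\begin{equation}\label{share}
k\,\mu[s\one_{\mathcal O_k}]\ge3\mu[s].
\end{equation}
Let $\nu$, $B$ and $D$ be as in Lemma \ref{potlemma}, and write $r=\mu/\nu$ where $\nu>0$. Norms without a subscript are those of $L^2(\mu)$.

\medskip\noindent\emph{Case 1: $\rho>\rho_0$.}
Take $k=48$. Write $U=U_1+U_2$ with $U_2=U\one_{\mathcal O_k}$, and split $W$ in the same way. Since $\mu(v)\ge\nu(v)/2$, on the support of $\nu$ we have
\[
|TU_1(x)|\le2\max_{v\in x}E_\nu[\,r|U_1|\mid v].
\]
Outside $\mathcal O_k$ we have $\mu\le\ee^k\nu$. Lemma \ref{maximal} therefore gives
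\[
\|\one_{\mathcal O_k^c}TU_1\|^2\le64\,\ee^k\,\nu[r^2U_1^2]\le64\,\ee^{2k}=(\rho_0/2)^2 .
\]
Consequently
\[
\rho=\mu[W_1TU_1]+\mu[W_1TU_2]+\mu[W_2TU]\le\rho/2+\rho\,(\|U_2\|+\|W_2\|).
\]
Hence $\mu[s\one_{\mathcal O_k}]=\|U_2\|^2+\|W_2\|^2\ge1/8$. Since $\mu[s]=2$, this proves \eqref{share}. Note that the threshold $\rho_0$ does not depend on $K$, which allows $K$ to be chosen in terms of $\rho_0$.

\medskip\noindent\emph{Case 2: $\rho\le\rho_0$.}
Take $k=K=9/\kappa$, and write $\mathcal O=\mathcal O_K$. It suffices to show that $\mu[s\one_{\mathcal O}]\ge\kappa$. Suppose otherwise. Since $B\le\mu\one_{\mathcal O}$, we then have
\begin{equation}\label{small}
\|Y\one_{\mathcal O}\|^2\le\kappa\lambda,\qquad B[(T|Y|)^2]\le\kappa\rho_0^2\lambda,\qquad\sum_vB(v)\sigma_v^2\le\kappa .
\end{equation}
We will deduce that $\lambda<\lambda_0$, which is impossible in a filtering round.

Call a $\mu$-live node \emph{good} if $B(v)\le\mu(v)/2$. Write $f=f'+f''$, where $f'$ is the restriction of $f$ to the edges leaving good nodes. Both parts are $\mu$-centered. By \eqref{small}, $\|f''\|_\mu^2\le2\kappa$, and so $\|S_{f''}\|^2\le2\kappa\lambda$. Putting $Y_1=Y\one_{\mathcal O^c}$, we obtain
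\begin{equation}\label{step1}
\lambda=\mu[YS_f]\le(1+\sqrt2)\sqrt\kappa\,\lambda+\mu[Y_1S_{f'}].
\end{equation}

Next we recenter $f'$ with respect to $\nu$. At a good node, Lemma \ref{potlemma}(a) gives
\begin{equation}\label{nv}
n_v:=\nu(v)-D(v)=\mu(v)-B(v)\ge\tfrac12\max\{\mu(v),\nu(v)\}.
\end{equation}
At such a node, put $b_v=\sum_a\theta^\nu(v,a)f(v,a)$ and $\bar f(v,a)=f(v,a)-b_v$. At other nodes, let both be zero. Then $S_{f'}=S_{\bar f}+\sum_{v\in x}b_v$, and $S_{\bar f}$ is a sum of martingale differences under $\nu$. Since $\nu(e)\le2\mu(e)$, every node function $z$ satisfies
\begin{equation}\label{nubound}
\nu[S_{z\bar f}^2]\le\sum_vz_v^2\sum_a\nu(v,a)f(v,a)^2\le2\sum_v\mu(v)\sigma_v^2z_v^2 .
\end{equation}
Recall that $\sum_v\mu(v)\sigma_v^2=1$. Taking $z=1$, and using $\mu\le\ee^K\nu$ outside $\mathcal O$, we get
\begin{equation}\label{step2}
|\mu[Y_1S_{\bar f}]|\le\sqrt{2\ee^K\lambda}.
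\end{equation}

It remains to control the terms $b_v$. Substituting $\mu(e)=\nu(e)+B(e)-D(e)$ into $\sum_a\mu(v,a)f(v,a)=0$ gives, at a good node,
\[
n_vb_v=\sum_aD(v,a)\bar f(v,a)-\sum_aB(v,a)f(v,a).
\]
Define $y_v=\mu[Y_1\one_v]/n_v$ at good nodes, and $y_v=0$ elsewhere. Then
\begin{equation}\label{drift}
\mu\Big[Y_1\sum_{v\in x}b_v\Big]=\sum_vy_vn_vb_v=D[S_{y\bar f}]-B[S_{yf}].
\end{equation}
We bound the two terms on the right separately.

For the excess, \eqref{nv} gives $|y_v|\le2E_\mu[\,|Y|\mid v]$. By the choice of $v(x)$, this implies $y^*\le2T|Y|$. Moreover, $zf$ is $\mu$-centered for every $z$, so the definition of $\lambda$ gives
\[
B[S_{zf}^2]\le\mu[S_{zf}^2]\le\lambda\sum_v\mu(v)\sigma_v^2z_v^2 .
\]
Lemma \ref{multiplier} and \eqref{small} now yield
\begin{equation}\label{step3}
|B[S_{yf}]|\le3\sqrt\lambda\cdot2\rho_0\sqrt{\kappa\lambda}=6\rho_0\sqrt\kappa\,\lambda .
\end{equation}

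For the deficit, \eqref{nv} gives $|y_v|\le2E_\nu[\,r|Y_1|\mid v]$. By Lemma \ref{maximal}, $\nu[(y^*)^2]\le64\,\nu[r^2Y_1^2]\le64\,\ee^K\lambda$. Using $D\le\nu/2$, \eqref{nubound} and Lemma \ref{multiplier}, we obtain
\begin{equation}\label{step4}
|D[S_{y\bar f}]|\le\tfrac12\cdot3\sqrt2\cdot8\sqrt{\ee^K\lambda}\le17\sqrt{\ee^K\lambda}.
\end{equation}

Combining \eqref{step1} with \eqref{step2}--\eqref{step4} gives
\[
\lambda\le(1+\sqrt2+6\rho_0)\sqrt\kappa\,\lambda+19\sqrt{\ee^K\lambda}\le\lambda/2+19\sqrt{\ee^K\lambda}.
\]
Thus $\lambda\le1444\,\ee^K<\lambda_0$, which is the required contradiction.\qed

\subsection{Proof of Theorem \ref{hellinger}}

Step 1 removes total mass at most $d\gamma=\eta$. By Lemma \ref{potlemma}(c) with $k=0$, it increases $\Phi$ by at most $2\eta$ in total. Let $a$ be the total mass removed in filtering rounds. Theorem \ref{descent} and Lemma \ref{potlemma}(b) give
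\[
a+\Phi(\mu)\le\Phi(Q)+2\eta\lesssim\omega .
\]
Hence $1-|\mu|\lesssim\omega$ and $\Phi(\mu)\lesssim\omega$. If $\mu=0$, then $\omega\gtrsim1$ and there is nothing more to prove.

Otherwise, let $g,\nu,B,D$ correspond to the final $\mu$. Let $\nu'$ be the Markov projection of the nonnegative measure $\mu-B=g-D$. We compare $\nu'$ with both $\nu$ and $\mu^M$.

First, $\nu'(e)=\nu[(1-D/\nu)\one_e]$, and $\nu[(D/\nu)^2]\le|D|/2$. Lemma \ref{stability} gives $h^2(\nu',\nu)\lesssim\omega$.

Second, consider the space of all functions $S_\psi$, where $\psi$ is any edge function, restricted to trajectories that use only live edges. Each such function can be written as $c+S_f$, with $c$ constant and $f$ a $\mu$-centered function. To see this, let $\beta(v)$ be the expected sum of $\psi$ over the remaining steps from $v$ under $\mu^M$, with $\beta=0$ at time $H$. Then take $c$ to be the value of $\beta$ at the root, and $f(e)=\psi(e)+\beta(v')-\beta(v)$ for an edge $e$ from $v$ to $v'$. By the stopping rule and \eqref{iso},
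\[
\mu[S_\psi^2]=c^2|\mu|+\mu[S_f^2]\le\lambda_0\,\mu^M[S_\psi^2].
\]
Since $B\le\mu$, it follows that $|B[S_\psi]|^2\le\lambda_0|B|\,\mu^M[S_\psi^2]$. By the Riesz representation theorem, there is a function $\Lambda$ with $\mu^M[\Lambda^2]\le\lambda_0|B|$ and $B(e)=\mu^M[\Lambda\one_e]$ for every $e$. Thus $\nu'(e)=\mu^M[(1-\Lambda)\one_e]$, and Lemma \ref{stability} gives $h^2(\nu',\mu^M)\lesssim\omega$.

Finally, $h^2(\nu,\mu)\lesssim\omega$ by Lemma \ref{potlemma}(b). Both $h^2(\widehat P,\mu^M)$ and $h^2(\mu,Q)$ are at most $1-|\mu|$. The triangle inequality completes the proof.\qed

\subsection{Proof of Lemma \ref{tests}}

\noindent
Part (a). Write $A=\sum_if_if_i^\top$ with each $f_i$ centered. Then $\tau_A$ is the squared length of the vector $(S_{f_i})_i$. This vector is a sum of martingale differences, and the difference along an edge $e$ has squared length $A_{ee}$. By (F3) with $q=2p$, we get $\|\tau_A\|_p\le(2p)^2p^2=L$.

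Next, $R(e)A_{ee}\le\|\sum_{e'\in x}A_{e'e'}\|_1\le p^2$, and $R(e)\ge\gamma$ on live edges. So every entry of $A$ is at most $p^2/\gamma$ in absolute value, which gives the second bound.

\medskip\noindent
Part (b). Let $F=\one\{S_u>0\}$, and put $f(e)=E_R[F\mid e]-E_R[F\mid v]$ on live edges $e=(v,a)$. This function is centered. Since $u$ is centered,
\[
R[S_uS_f]=\langle u,f\rangle_R=R[FS_u]=\tfrac12\|S_u\|_1 .
\]
Let $M_t=E_R[F\mid\mathcal F_t]$ and $a_t=(M_t-M_{t-1})^2$. Then $E[\sum_{j\ge t}a_j\mid\mathcal F_t]=E[(F-M_{t-1})^2\mid\mathcal F_t]\le1$. So (F2) gives $\|\sum_ta_t\|_p\le p$. By \eqref{backward} and Jensen's inequality, $\sum_{e\in x}f(e)^2\le\sum_tE[a_t\mid\mathcal H_{t-1}]$. By (F1), the right side has $L^p$ norm at most $p^2$. Hence $ff^\top\in\mathcal M$.\qed

\subsection{Proof of Theorem \ref{tv}}

Each update removes mass at least $4\alpha L\gamma/(H^2p^2)$, which bounds the number of rounds.

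For the error bound, we may assume that $\alpha$ is below a small absolute constant. Since $h^2(P,Q)\le2\alpha$, Theorem \ref{hellinger} shows that $1-|\mu_1|$, $h^2(R,\mu_1)$ and $h^2(R,P)$ are all $O(\alpha)$. By Lemma \ref{localglobal}, there is a centered $u_0$ with
\begin{equation}\label{linear}
\|u_0\|_R^2\lesssim\alpha,\qquad\|Z-1-S_{u_0}\|_1\lesssim\alpha,\qquad\text{where }Z=P/R .
\end{equation}

\noindent\emph{Removed mass.}
Put $G_1=\min(\mu_1,4R)$ and $B_1=\mu_1-G_1$. By \eqref{excess}, $|B_1|\lesssim\alpha$. At any time we can write $\mu=w\mu_1$ with $0\le w\le1$. Put $G=wG_1$ and $B=wB_1$. By Lemma \ref{tests}(a),
\[
G[s]\le4R[s]\le\frac{4L^p}{(\ee L)^{p-1}}\le2\alpha L .
\]
An update occurs only when $\mu[s]>4\alpha L$, so it removes at least as much from $B$ as from $G$. Thus $|\mu_1-\mu|\le2|B_1|\lesssim\alpha$ throughout. From now on, all quantities refer to the last round.

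The function $u$ is centered, and $\langle u,f\rangle_R=\mu[S_f]$ for every centered $f$. The first stage guarantees that $\mu_1[S_f]=0$ and $\mu_1[S_f^2]\le\lambda_0\|f\|_R^2$. Applying the Cauchy--Schwarz inequality to the measure $\mu_1-\mu$ therefore gives
\[
\|u\|_R^2\le\lambda_0|\mu_1-\mu|\lesssim\alpha .
\]

\noindent\emph{Error of the additive term.}
Let $b=\|S_{u-u_0}\|_1$, and define $\zeta$ by $G=(1+S_{u_0}+\zeta)R$. We have $\|G-P\|_1\lesssim\alpha$ and $G\le4R$. So \eqref{linear} gives $\|\zeta\|_1\lesssim\alpha$ and $\|\zeta\|_2\lesssim1$. By \eqref{interp},
\[
\|\zeta\|_{p'}\lesssim\alpha,\qquad\|S_{u-u_0}\|_{p'}\lesssim b+\alpha .
\]
By H\"older's inequality and Lemma \ref{tests}(a), every $A'\in\mathcal M$ therefore satisfies
\[
|\Delta(A')-B[\tau_{A'}]|=|R[(\zeta-S_{u-u_0})\tau_{A'}]|\lesssim(b+\alpha)L .
\]
For the matrix $A$ chosen in the last round, $B[\tau_A]\le\ee L|B|+\mu[s]\lesssim\alpha L$. Since $A$ maximizes $\Delta$ up to $\alpha$, it follows that $B[\tau_{A'}]\lesssim(b+\alpha)L$ for all $A'\in\mathcal M$.

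Now apply Lemma \ref{tests}(b) to $u-u_0$, and take $A'=ff^\top$, so that $\tau_{A'}=S_f^2$. Then
\[
\frac b2=\mu[S_f]-R[S_{u_0}S_f]=B[S_f]+R[\zeta S_f]\lesssim\sqrt{\alpha(b+\alpha)L}+\alpha\sqrt L .
\]
This implies $b\lesssim\alpha L$.

\medskip\noindent\emph{The returned chain.}
Let $\widetilde Z=\widetilde P/R$. The normalizing constant at a live node $v$ is $1+\varsigma_v^2/4$, where $\varsigma_v^2=\sum_a\theta^R(v,a)u(v,a)^2$. The event that $x$ uses an edge with $u<-1$ has $R$-probability at most $\|u\|_R^2$. Outside this event,
\[
\widetilde Z\ge1+\log\widetilde Z\ge1+S_u-\tfrac12\sum_{e\in x}u(e)^2-\tfrac14\sum_{v\in x}\varsigma_v^2 .
\]
On the event we use $\widetilde Z\ge0$ and the Cauchy--Schwarz inequality. Together these give $R[(1+S_u-\widetilde Z)_+]\le3\|u\|_R^2\lesssim\alpha$. The mass of $P$ outside the support of $R$ is at most $h^2(P,R)$. Using \eqref{linear}, we conclude that
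\[
\TV(\widetilde P,P)\le h^2(P,R)+R[(Z-\widetilde Z)_+]\lesssim\alpha+b\lesssim\alpha\log^4(1/\alpha).\qquad\square
\]

\subsection{Proof of Lemma \ref{transfer}}

\noindent\emph{Implementation.}
Both stages store $\mu$ as $w$ times the input law, where $w=\prod_j(1-\varphi_j)$ is the product of the updates so far. We claim that they need only the input expectations of the following functions, which we call \emph{queries}:
\[
w\one_e\one_{e'},\qquad w|Y|\one_v,\qquad w\one\{v(\cdot)=v\},\qquad ws .
\]
Step 2 of Algorithm \ref{alg1} is an eigenvalue problem determined by the queries of the first kind. In Step 3, $W$ has the form $z_{v(x)}$ for a node function $z$. By \eqref{adjoint}, both $\|W\|^2$ and $\|T^*W\|^2$ are quadratic forms in $z$ whose coefficients are determined by the queries. So $\rho$, $W$ and $U$ come from another eigenvalue problem.

Step 2 of Algorithm \ref{alg2} maximizes a linear function over the convex set $\mathcal M$. Its coefficients are obtained from the queries and by dynamic programming under $R$. The constraint $R[(\sum_{e\in x}A_{ee})^p]$ and its gradient are also computed by dynamic programming, keeping the moments of orders $0,\ldots,p$ at each node. The matrices in $\mathcal M$ have entries at most $p^2/\gamma$. Conversely, $\mathcal M$ contains every positive semidefinite matrix with centered columns and operator norm at most $1/H$. The ellipsoid method therefore solves this step in polynomial time.

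Fix a rule for breaking ties. The whole procedure is then a deterministic function of the answers to polynomially many adaptively chosen queries.

\medskip\noindent\emph{Uniform convergence.}
Give edges and nodes that are not live the coefficient zero, and clip the updates to $[0,1]$, so that all queries are defined on every trajectory. Before clipping, each $\varphi_j$ has the form
\[
\psi(x)\one\{\psi(x)>c\}+z_{v(x)} .
\]
Here $\psi$ is a quadratic polynomial in the edge indicators, and $v(x)$ is the first node of $x$ that maximizes some node function. Let $\mathcal C$ be the class of all sets $\{x:F(x)\ge t\}$, where $F$ is a linear combination of the queries of some run. Membership is decided by a fixed program with $\mathrm{poly}(H,m,1/\eta)$ real parameters and operations. By (F4) and the VC inequality, the clean sample approximates $Q$ to within $\eta$ on $\mathcal C$ with probability at least $1-\delta$. On this event, the empirical law $Q_n$ of the corrupted sample satisfies
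\[
\sup_{\Omega\in\mathcal C}|Q_n(\Omega)-Q(\Omega)|\le\beta:=\min\{1,\varepsilon+\eta\}.
\]

\noindent\emph{Matching the answers.}
Let $\Psi(x)$ be the vector of all queries made on input $Q_n$. The set of vectors $Q'[\Psi]$, over laws $Q'$ with $\TV(Q',Q)\le\beta$, is compact and convex. Suppose that it does not contain $Q_n[\Psi]$. Then some linear combination $F$ of the queries satisfies $Q_n[F]>Q'[F]$ for all these laws.

Construct $Q'$ from $Q$ by moving the mass $\beta$ with the lowest values of $F$ to a maximizer of $F$. For every $t\le\max F$,
\[
Q'(F\ge t)=\min\{1,\ Q(F\ge t)+\beta\}\ge Q_n(F\ge t).
\]
Hence $Q'[F]\ge Q_n[F]$, a contradiction. So some $Q'$ with $\TV(Q',Q)\le\beta$ has $Q'[\Psi]=Q_n[\Psi]$. By induction over the queries, the runs on $Q'$ and $Q_n$ are identical.\qed

\subsection{Proof of Corollary \ref{treewidth}}

A tree decomposition of width $w$ can be converted in polynomial time into a path decomposition of width $O(w\log N)$ with at most $N$ bags \citep{bghk}. Map each assignment to the sequence of its restrictions to the bags. This map is injective, and its images are trajectories over $m=q^{O(w\log N)}$ states. Each bag separates the earlier bags from the later ones, so the image of any law in $\mathcal P(\mathcal G)$ is a Markov chain.

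Now apply Theorem \ref{main}. The output chains use only edges that occur in the mapped sample; if $\mu$ becomes zero, we return a point mass at a sample point. Such edges join configurations that agree on their common variables. The bags containing a given variable are consecutive, so every trajectory of the output corresponds to a single assignment. Both distances are therefore preserved when we map back.\qed

\subsection{Proof of Corollary \ref{imitation}}

Encode a trajectory as $s_1,(s_1,a_1),s_2,(s_2,a_2),\ldots$, so that $R=P^\pi$ is a Markov chain in which action steps alternate with environment steps. Theorem \ref{main}(b) gives a chain $\widetilde P$ with $\TV(\widetilde P,R)\le b$, where $\alpha\le b\lesssim\alpha\log^4(1/\alpha)$. We may assume that $b\le1$. Let $\widetilde\pi$ consist of the action steps of $\widetilde P$, defined arbitrarily at states that $\widetilde P$ does not visit.

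Apply Lemma \ref{localglobal} to $\widetilde P$ and $R$. It gives a set $\mathcal B$ with $c(\mathcal B)\lesssim b$, and a centered $f$ with $\|S_f\|_1\lesssim b$ and $\|S_f\|_2\lesssim1$. By \eqref{interp}, $\|S_f\|_{p'}\lesssim b$.

The chain $P^{\widetilde\pi}$ agrees with $\widetilde P$ at action steps and with $R$ at environment steps. For this chain, the same set $\mathcal B$ has no larger cost. The corresponding function $f^\circ$ is the restriction of $f$ to the action steps. By (F3), $\|S_{f^\circ}\|_1\le p\|S_f\|_{p'}\lesssim pb$. Lemma \ref{localglobal}(b) now gives
\[
\TV(P^{\widetilde\pi},R)=R[(1-P^{\widetilde\pi}/R)_+]\le2\|S_{f^\circ}\|_1+32\,c(\mathcal B)\lesssim\alpha\log^5(1/\alpha).
\]
The claim on returns follows from the definition of total variation distance.\qed

\end{document}
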